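# Sharp Limits of the Second Order Approach to Semiconductor Design in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The design problem of Hinze and Pinnau, in which the electron and hole currents are tracked separately, is studied for the one-dimensional drift diffusion model without recombination. The currents obey $I_nI_p\le m^2$, where $m$ depends only on the bias and the intrinsic density. For every reference doping, on compact sets of targets beyond this bound and for small regularization parameter $\gamma$, the second-order sufficient condition is shown to hold at all global minimizers except at one target, which tends to $(2m,2m)$. There the residual tends to $\sqrt2\,m$, and Newton's method converges only linearly from an open set of starting points. For attainable targets an example shows that the condition can already fail at residuals of order $\gamma$. For each fixed target beyond the bound other than $(2m,2m)$, the worst-case number of conjugate gradient steps for the Newton system in $H^1_0$ has exact order $\gamma^{-1/8}$. For every $\gamma$, some targets admit two optimal doping profiles.

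**Key words.** Semiconductor design, drift diffusion, second-order conditions, degenerate minimizers, Newton's method, conjugate gradients, lower bounds.

**AMS(MOS) subject classification.** 49K15, 49K40, 49M15, 65F10.

## 1 Introduction

Doping profiles which produce a prescribed current can be computed by optimal control of the drift diffusion model [HP02, BP03]. Hinze and Pinnau [HP05] developed a Newton method for this task. Tracking the total current may give several solutions, in which electrons and holes exchange their roles [HP07], so they track the two currents separately. They prove a second-order sufficient condition and local quadratic convergence under two hypotheses: the linearized state system is invertible, and the residual at the minimizer is small. Their proof needs a residual below a constant times the regularization parameter $\gamma$. Their computations for a one-dimensional diode also show a strong growth of the number of conjugate gradient (CG) steps as $\gamma$ decreases.

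For semilinear control problems there are by now explicit bounds on the adjoint state which guarantee global optimality [ADH15], as well as quantitative second-order conditions [FJ26]. Multiple global minimizers were constructed in [Pig20]. They occur for every non-affine, weakly continuous control-to-state map between Hilbert spaces, provided that both the target and the reference control may be chosen [CH20]. These results do not decide whether an optimal semiconductor design can be degenerate, or at which residual this happens. We know of no earlier answer to either question.

We study both questions in one space dimension and without recombination. Let $m=2\delta^2\sinh(U/2)$, where $U$ is the bias and $\delta^2$ the scaled intrinsic density. No design produces currents with $I_nI_p>m^2$, and we call positive targets in this region *overdriven*. We prove the following.

- For every device and every $\gamma>0$ there are overdriven targets with two optimal doping profiles. Thus splitting the current never gives uniqueness for all targets (Theorem 2.1).
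- For every device, a compact set of overdriven targets with $(2m,2m)$ in its interior contains, for small $\gamma$, exactly one target with a degenerate minimizer. On this set the invertibility hypothesis holds automatically, and the threshold for the residual tends to $\sqrt2\,m$. This limit depends neither on the reference doping nor on the Debye length (Theorem 3.2).
- For attainable targets the order $\gamma$ required in [HP05] cannot be improved in general (Theorem 3.4).
- At the degenerate minimizers of these two theorems, Newton's method converges linearly from an open set of starting points, with asymptotic factor at least $2/3$ (Theorem 4.1).
- For a fixed overdriven target other than $(2m,2m)$, CG in the $H^1_0$ inner product needs $\Theta(\gamma^{-1/8})$ steps for the worst right-hand side (Theorem 5.1).

The rest of this section describes the model and its solutions. Section 2 treats the optimization problem, Section 3 the second-order condition, Section 4 Newton's method and Section 5 the inner iteration.

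### 1.1 The One-dimensional Model

On $(0,1)$ we consider the scaled system of [HP05] with vanishing recombination rate,

$$J_n=n'+nV',\qquad J_p=-(p'-pV'),\qquad J_n'=J_p'=0,\qquad -\lambda^2V''=n-p-C. \tag{1.1a}$$

At both contacts the densities are positive and satisfy $n-p=C$ and $np=\delta^4$. Further,

$$V(0)=-\log\frac{n(0)}{\delta^2},\qquad V(1)=-\log\frac{n(1)}{\delta^2}+U. \tag{1.1b}$$

We write $I=(I_n,I_p)$ for the constant values of $(J_n,J_p)$. Throughout we assume the following.

**A.1** The numbers $\lambda,\delta,U$ are positive, the reference profile $\bar C$ belongs to $H^1(0,1)$, and the controls range over $\bar C+H^1_0(0,1)$.

Since $\bar C$ is arbitrary, both forward and reverse bias are covered. We denote the $L^2(0,1)$ norm by $\|\cdot\|$, the mean value by $\langle\cdot\rangle$ and Fréchet derivatives by $D$. The letters $K$ and $\kappa$ stand for positive constants which may depend on the data, but not on $\gamma$.

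### 1.2 Structure of the State System

Following [BP03], we use the potential as the design variable. Put $W=V-U/2$ and $s=n+p$. The boundary values $W_0,W_1$ of $W$ are fixed by $\bar C$. Define

$$\mathcal W=\{W\in H^3(0,1):\ W(0)=W_0,\ W(1)=W_1,\ W''(0)=W''(1)=0\}.$$

Let $\mathcal V$ be the corresponding space with zero boundary values, normed by $\|w'''\|$. The functions $\sin k\pi x$ form an orthogonal basis of $\mathcal V$. The integral formulas below are classical, see e.g. [Mar86].

**Lemma 1.1.** *The pairs consisting of a control and a solution of (1.1) correspond one-to-one to the functions $W\in\mathcal W$, through*

$$I_n=\frac{m}{\int_0^1e^{W}},\qquad I_p=\frac{m}{\int_0^1e^{-W}},\qquad C=\lambda^2W''+n-p, \tag{1.2a}$$

$$n=e^{-W}\Big(\delta^2e^{-U/2}+I_n\int_0^xe^{W}\Big),\qquad p=e^{W}\Big(\delta^2e^{U/2}-I_p\int_0^xe^{-W}\Big). \tag{1.2b}$$

*Moreover,*

$$C'=\lambda^2W'''-sW'+I_n+I_p, \tag{1.3}$$

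$$\lambda^2\|W''\|^2+\int_0^1sW'^2=-\int_0^1C'W'+(I_n+I_p)(W_1-W_0), \tag{1.4}$$

$$\frac{m^2}{I_nI_p}\ge1+\|W-\langle W\rangle\|^2. \tag{1.5}$$

**Proof:** We have $(ne^W)'=I_ne^W$ and $(pe^{-W})'=-I_pe^{-W}$. By the boundary conditions, $ne^W$ rises from $\delta^2e^{-U/2}$ to $\delta^2e^{U/2}$, and $pe^{-W}$ falls between the same values. Integration gives (1.2). The Poisson equation shows that $W\in H^3$, and that charge neutrality at a contact means $W''=0$ there. These steps are reversible.

Differentiating $C$ gives (1.3), and testing (1.3) with $W'$ gives (1.4). Finally, $m^2/(I_nI_p)=\iint\cosh(W(x)-W(\tilde x))\,dx\,d\tilde x$, and $\cosh t\ge1+t^2/2$. ∎

The maps $W\mapsto I,n,p$ are smooth on $C[0,1]$, and each of their derivatives is bounded on bounded sets.

We call $W$ *regular* if $DC(W):\mathcal V\to H^1_0$ is an isomorphism. This expresses the unique solvability of the linearized state system, which is assumption A.6 of [HP05]. Since $DC(W)$ is a compact perturbation of $w\mapsto\lambda^2w''$, injectivity suffices.

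**Lemma 1.2.** *For each $M$ there is $\vartheta>0$ such that every $W\in\mathcal W$ with $\|W\|_\infty\le M$ and $\|W-\langle W\rangle\|\le\vartheta$ is regular.*

**Proof:** Otherwise there are uniformly bounded $W_j$ converging in $L^2$ to a constant $c$, and $w_j\in\ker DC(W_j)$ with $\|w_j\|_\infty=1$. The functions $w_j''$ are uniformly bounded, so a subsequence of $(w_j)$ converges in $C^1$ to some $w\ne0$ with $w(0)=w(1)=0$.

For $W\equiv c$ the function $s$ is positive and affine, with slope $s'=I_n-I_p$. Linearizing (1.2) and passing to the limit yields

$$\lambda^2w''=sw-s'\int_0^x(w-\langle w\rangle).$$

Hence $E=w'$ satisfies $-\lambda^2E''+sE=-s'\langle w\rangle$, together with $E'(0)=E'(1)=0$ and $\langle E\rangle=0$. The right-hand side is constant. Testing with $E$ therefore gives $\lambda^2\|E'\|^2+\int sE^2=0$, so $w=0$, a contradiction. ∎

## 2 The Design Problem

For a target $T=(T_1,T_2)$, the problem of [HP05] with split currents becomes

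$$\min_{W\in\mathcal W}\ q(W)=\frac12|I(W)-T|^2+\frac\gamma2\|C(W)'-\bar C'\|^2. \tag{2.1}$$

By a *minimizer* of (2.1) we always mean a global one. Its *residual* is $|I(W)-T|$. The set of overdriven targets is

$$\mathcal O=\{T\in(0,\infty)^2:\ T_1T_2>m^2\}.$$

A bound on $q$ bounds $I$ and $\|C'\|$. By (1.4) it then bounds $W$ in $H^2$, and by (1.3) in $H^3$. Since $q$ is weakly lower semicontinuous, minimizers exist. For the same reason, minimizers for targets $T_j\to T$ have a subsequence converging weakly to a minimizer for $T$.

**Theorem 2.1.** *Assume A.1 and let $\gamma>0$. For every sufficiently large $L$ there is a target $T\in\mathcal O$ with $\max(T_1,T_2)=L$ for which (2.1) has two minimizers with different doping profiles.*

**Remark 2.2.** In contrast to [CH20], the reference profile is fixed and arbitrary. The connectedness argument below is related to the bisection argument of [Pig20].

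**Proof:** Put $M=e^Um$. Taking $W$ very negative, or very positive, on most of the interval gives one design with $I_n\ge3M$ and one with $I_p\ge3M$. Hence, on the path $\Sigma=\{T\in[0,\infty)^2:\max(T_1,T_2)=L\}$,

$$\min q-\tfrac12|T|^2\le-3ML+K_\gamma, \tag{2.2}$$

with $K_\gamma$ independent of $L$. For large $L$ every minimizer thus has $I\cdot T>2ML$. By (1.5) it is either of type $n$, meaning $I_n>M$ and $I_p<m$, or of type $p$, meaning $I_p>M$ and $I_n<m$.

The targets in $\Sigma$ which admit a minimizer of a given type form a closed set. Type $n$ occurs at $(L,0)$ and type $p$ at $(0,L)$. As $\Sigma$ is connected, some $T\in\Sigma$ admits both types.

Suppose that $T_1=L$; the other case is symmetric. The minimizer of type $p$ has $q\ge\frac12(L-m)^2$, so (2.2) gives $\frac12T_2^2\ge2ML-K_\gamma$. Thus $T\in\mathcal O$ for large $L$.

Finally, let $W$ and $\tilde W$ have the same doping profile. Where $W-\tilde W>U$, formula (1.2b) gives $n<\tilde n$ and $p>\tilde p$, so $(W-\tilde W)''>0$. The maximum principle and symmetry yield $\|W-\tilde W\|_\infty\le U$, whence $I_n\le e^U\tilde I_n$. Minimizers of different types therefore have different doping profiles. ∎

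## 3 The Range of the Second-order Condition

Near a regular minimizer the map $W\mapsto C$ is a diffeomorphism, and $\hat Q(C)=q(W(C))$ is the reduced cost functional of [HP05]. We call such a minimizer *nondegenerate* if $D^2\hat Q$, or equivalently $D^2q$, is coercive there, and *degenerate* otherwise. Nondegeneracy is the second-order sufficient condition of [HP05, Theorem 3.3]. It implies local quadratic convergence of Newton's method.

### 3.1 Quartic Minimizers

We call a minimizer $x^*$ of a smooth function $f$ on a Hilbert space *quartic* if $D^2f(x^*)$ has a one-dimensional kernel and is coercive on a complement, and if $f(x)-f(x^*)$ is bounded below by a positive multiple of $|x-x^*|^4$ near $x^*$. This notion is invariant under local diffeomorphisms.

We use two standard tools from singularity theory, cf. [GS85]. The first is the Lyapunov–Schmidt reduction. Let $f=f(t,z)$ with $t\in\mathbb R$ and $f_{zz}$ coercive, let $f_z(t,\zeta(t))=0$, and put $\varphi(t)=f(t,\zeta(t))$. Along this curve,

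$$D^2f[(\tau,v),(\tau,v)]=\varphi''\tau^2+f_{zz}[v-\tau\zeta',v-\tau\zeta']. \tag{3.1}$$

So a minimizer is nondegenerate if and only if $\varphi''>0$, and it is quartic if $\varphi''=\varphi'''=0<\varphi''''$. The second tool is the stability of the cusp.

**Lemma 3.1.** *Let $\varphi_\varepsilon(t,\theta)$ be smooth near $(0,\theta_0)\in\mathbb R\times\mathbb R^2$, with $\varphi_\varepsilon-\varphi_0=O(\varepsilon)$ in $C^4$. At $(0,\theta_0)$, assume that*

$$\partial_t\varphi_0=\partial_t^2\varphi_0=\partial_t^3\varphi_0=0<\partial_t^4\varphi_0$$

*and that $\partial_\theta(\partial_t\varphi_0,\partial_t^2\varphi_0)$ is invertible. Then, in a sufficiently small box around $(0,\theta_0)$ and for small $\varepsilon$, the first three $t$-derivatives of $\varphi_\varepsilon$ have exactly one common zero $(t_\varepsilon,\theta_\varepsilon)$. It equals $(0,\theta_0)+O(\varepsilon)$, and $t_\varepsilon$ is the only minimizer of $\varphi_\varepsilon(\cdot,\theta_\varepsilon)$ in the box.*

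**Proof:** Let $\Phi_\varepsilon$ be the vector of the three derivatives. The matrix $D\Phi_0(0,\theta_0)$ is invertible. For small $\varepsilon$, the map $\mathrm{id}-D\Phi_0(0,\theta_0)^{-1}\Phi_\varepsilon$ is therefore a contraction of a small box into itself, and it moves the center by $O(\varepsilon)$. The last claim follows from Taylor's formula, since $\partial_t^4\varphi_\varepsilon>0$ in the box. ∎

### 3.2 Overdriven Targets

Let $T_*=(2m,2m)$, and let $d(T)$ be the distance from $T\in\mathcal O$ to the hyperbola $\partial\mathcal O$.

**Theorem 3.2.** *Assume A.1, and let $\mathcal K\subset\mathcal O$ be compact with $T_*$ in its interior. For all sufficiently small $\gamma$ the following holds.*

*(a) For $T\in\mathcal K$, every minimizer is regular, and its residual lies between $d(T)$ and $d(T)+K\gamma^{1/6}$.*

*(b) Exactly one target $T_\gamma\in\mathcal K$ admits a degenerate minimizer, and $T_\gamma=T_*+O(\gamma^{1/6})$. For this target the minimizer is unique and quartic, with residual $\sqrt2\,m+O(\gamma^{1/6})$.*

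**Remark 3.3.** On $\mathcal K$, both hypotheses of [HP05] can thus be replaced by $|I-T|<\sqrt2\,m-K\gamma^{1/6}$. The constant $\sqrt2\,m$ is optimal for every device. The values $\delta^2=10^{-2}$ and $U=10$ used in [HP05] give $m\approx1.48$.

**Proof:** Put $\varepsilon=\gamma^{1/6}$ and

$$\|y\|_\varepsilon^2=\varepsilon^{-1}\|y\|^2+\varepsilon^5\|y'''\|^2.$$

The Sobolev inequalities in the variable $x/\varepsilon$ give, for $y\in H^3(0,1)$,

$$\|y\|_\infty\le K\|y\|_\varepsilon,\qquad\|y^{(j)}\|\le K\varepsilon^{1/2-j}\|y\|_\varepsilon\quad(0\le j\le3). \tag{3.2}$$

We call a family of maps *uniformly smooth* if the maps and each of their derivatives are bounded on bounded sets, independently of $\varepsilon$. Here $H^3$ carries the norm $\|\cdot\|_\varepsilon$.

*Step 1: The limit problem.* Parametrize the hyperbola by $P(c)=m(e^{-c},e^c)$, and put $\varphi_0(c,T)=\frac12|P(c)-T|^2$. Writing $T=m(\sigma-\tau,\sigma+\tau)$, we have

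$$\varphi_0=m^2(\cosh2c-2\sigma\cosh c-2\tau\sinh c)+\tfrac12|T|^2.$$

Let $\mathcal M$ be the compact set of pairs $(c,T)$ such that $T\in\mathcal K$ and $c$ minimizes $\varphi_0(\cdot,T)$.

In the variable $t=\sinh c$ one has to minimize $f(t)=t^2-\sigma\sqrt{1+t^2}-\tau t$. Comparison with $-t$ shows that $\tau t\ge0$ at a minimizer. If $t\ne0$, then $f'=0$ gives $2-\sigma(1+t^2)^{-1/2}=\tau/t\ge0$, so $f''=2-\sigma(1+t^2)^{-3/2}>0$. If $t=0$, then $\tau=0$ and $f''=2-\sigma\ge0$. Therefore

$$\partial_c^2\varphi_0>0\quad\text{on }\mathcal M\setminus\{(0,T_*)\}. \tag{3.3}$$

At $T_*$ we have $\varphi_0=m^2+2m^2(\cosh c-1)^2$. So $c=0$ is the only minimizer, and $d(T_*)=\sqrt2\,m$. At $c=0$ we also have $(\partial_c\varphi_0,\partial_c^2\varphi_0)=2m^2(-\tau,2-\sigma)$. Hence $\varphi_0$ satisfies the hypotheses of Lemma 3.1 at $(0,T_*)$.

Define $\alpha=(T_1-P_1)P_1$ and $\beta=(T_2-P_2)P_2$. On $\mathcal M$ we have $\alpha-\beta=\partial_c\varphi_0=0$. The common value is positive, because $T_1T_2>P_1P_2$. We fix a bounded open neighborhood $\mathcal N$ of $\mathcal M$ on which $\alpha,\beta\ge\alpha_0>0$.

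*Step 2: Expansion of the cost.* Choose a smooth function $\chi$ on $[0,\infty)$ with support in $[0,\frac12]$, with $\chi=1$ near $0$ and $\int\chi=0$. Put

$$y_c(x)=(W_0-c)\chi(x/\varepsilon)+(W_1-c)\chi((1-x)/\varepsilon).$$

This function is affine in $c$, and $\|y_c\|_\varepsilon\le K(1+|c|)$. Let $Z=\{z\in\mathcal V:\langle z\rangle=0\}$. Every $W\in\mathcal W$ can be written uniquely as

$$W=c+y,\qquad y=y_c+z,\qquad c\in\mathbb R,\quad z\in Z.$$

Since $\langle y\rangle=0$, we have $I=\big(P_1/(1+\varepsilon a),\,P_2/(1+\varepsilon b)\big)$, where

$$a=\varepsilon^{-1}\int_0^1(e^y-1-y)\ge0,\qquad b=\varepsilon^{-1}\int_0^1(e^{-y}-1+y)\ge0.$$

By (3.2), $\varepsilon^{-1}|\int y_1\cdots y_k|\le K^{k-2}\prod_i\|y_i\|_\varepsilon$ for $k\ge2$. The power series of $a$ and $b$ thus show that both are uniformly smooth.

Next, (1.3) gives

$$\varepsilon^{5/2}(C'-\bar C')=\lambda^2\varepsilon^{5/2}y'''+\varepsilon^2\Xi,\qquad\Xi=-s\,\varepsilon^{1/2}y'+\varepsilon^{1/2}(I_n+I_p-\bar C').$$

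By (3.2), $\Xi$ is a uniformly smooth $L^2$-valued function of $(c,y)\in\mathbb R\times H^3$. The condition $\langle y\rangle=0$ is not needed for this. Consequently

$$\frac\gamma2\|C'-\bar C'\|^2=\frac{\gamma\lambda^4}2\|y'''\|^2+\varepsilon^3\Theta_1(c,y), \tag{3.4}$$

and altogether

$$q=\varphi_0(c,T)+\varepsilon\Psi(c,z,T),\qquad\Psi=\alpha a+\beta b+\frac{\lambda^4}2\varepsilon^5\|y'''\|^2+\varepsilon\Theta_2. \tag{3.5}$$

Here $\Theta_1$, $\Theta_2$ and $\Psi$ are uniformly smooth.

*Step 3: Location of the minimizers.* Taking $(c,T)\in\mathcal M$ and $z=0$ shows that $\min q\le\frac12d(T)^2+K\varepsilon$. By (1.5), every design has $|I-T|\ge d(T)$. This proves the residual bounds in (a). It also shows that $\|C'\|\le K\varepsilon^{-5/2}$ at a minimizer.

For a minimizer $W=c+y$ put $A=\int e^y\ge1$ and $B=\int e^{-y}\ge1$. Consider a sequence with $\gamma\to0$ along which $T$ and $I$ converge. The limit of $I$ is a point of the hyperbola nearest to the limit of $T$. So $AB=m^2/(I_nI_p)\to1$, hence $A,B\to1$, and $P(c)=(AI_n,BI_p)$ has the same limit as $I$. Thus

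$$\operatorname{dist}\big((c,T),\mathcal M\big)\to0\quad\text{as }\gamma\to0, \tag{3.6}$$

uniformly over all minimizers with $T\in\mathcal K$. In particular, $(c,T)\in\mathcal N$ for small $\gamma$. Convexity of the square now gives

$$\tfrac12|I-T|^2\ge\varphi_0+\alpha\Big(1-\frac1A\Big)+\beta\Big(1-\frac1B\Big)\ge\tfrac12d(T)^2+\alpha_0\Big(1-\frac1{AB}\Big).$$

Hence $AB\le1+K\varepsilon$, and (1.5) yields $\|y\|^2\le K\varepsilon$.

Put $\xi=\varepsilon^{3/2}\|y''\|$. The inequality $\varepsilon\|y'\|\le K(\|y\|+\varepsilon^2\|y''\|)$ gives $\|y'\|\le K\varepsilon^{-1/2}(1+\xi)$. Inserting this in (1.4), we find $\xi^2\le K(1+\xi)$. Hence $\|y'\|\le K\varepsilon^{-1/2}$. Since $y$ has a zero, $\|y\|_\infty^2\le2\|y\|\|y'\|\le K$.

Lemma 1.2 now completes the proof of (a). Moreover $s$ is bounded, so (1.3) gives $\|y'''\|\le K\varepsilon^{-5/2}$. Thus $\|z\|_\varepsilon\le K_0$ for a constant $K_0$ and all minimizers.

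*Step 4: Reduction to one variable.* For $(c,T)\in\mathcal N$, the second $z$-derivative of $\Psi-\varepsilon\Theta_2$ in a direction $v$ is

$$\varepsilon^{-1}\int_0^1(\alpha e^y+\beta e^{-y})v^2+\lambda^4\varepsilon^5\|v'''\|^2\ge\kappa_0\|v\|_\varepsilon^2,\qquad\kappa_0=\min(2\alpha_0,\lambda^4).$$

Let $K_1$ bound $\Psi_z(c,0,T)$ on $\mathcal N$, and fix $K_2>\max(K_0,4K_1/\kappa_0)$. For small $\varepsilon$ we have $\Psi_{zz}\ge\kappa_0/2$ on the ball $\|z\|_\varepsilon\le K_2$, and $\Psi$ is larger on its boundary than at its center. So $\Psi(c,\cdot,T)$ has a unique minimizer $z_\varepsilon(c,T)$ in the ball, and it is interior.

By the implicit function theorem and the uniform bound on $\Psi_{zz}^{-1}$, the map $z_\varepsilon$ is uniformly smooth. Hence

$$\varphi_\varepsilon(c,T):=\varphi_0(c,T)+\varepsilon\Psi(c,z_\varepsilon(c,T),T)=\varphi_0(c,T)+O(\varepsilon)\quad\text{in }C^4(\mathcal N).$$

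By Step 3, the minimizers of $q$ are exactly the points $(c,z_\varepsilon(c,T))$ for which $c$ minimizes $\varphi_\varepsilon(\cdot,T)$ subject to $(c,T)\in\mathcal N$.

*Step 5: The cusp.* At a degenerate minimizer, (3.1) gives $\partial_c\varphi_\varepsilon=\partial_c^2\varphi_\varepsilon=0$. Minimality then forces $\partial_c^3\varphi_\varepsilon=0$. By (3.3) and (3.6), the pair $(c,T)$ lies in the box of Lemma 3.1 for small $\gamma$. So it equals the unique zero $(c_\gamma,T_\gamma)=(0,T_*)+O(\varepsilon)$ provided by that lemma.

Conversely, $T_\gamma\in\mathcal K$ for small $\gamma$. By (3.6), all minimizers for $T_\gamma$ have $c\to0$, so Lemma 3.1 gives $c=c_\gamma$. This unique minimizer is quartic by (3.1). Its residual follows from (a). ∎

### 3.3 Attainable Targets

Below the hyperbola, a residual of order $\gamma$ can already be too large. Put

$$\bar C_0(x)=m(2x-1),\qquad s_0=2\delta^2\cosh(U/2),\qquad\omega=4\pi^2\lambda^2+s_0.$$

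For the linearly graded diode $\bar C_0$ we have $W_0=W_1=0$. The potential $W=0$ gives $C=\bar C_0$, $I=(m,m)$ and $s=s_0$.

**Theorem 3.4.** *Let $\lambda,\delta,U>0$. For every small $\gamma$ there are an attainable target and a reference profile $\bar C_0+\theta_\gamma\sin2\pi x$, with $\theta_\gamma=O(\gamma)$, for which (2.1) has a unique minimizer. This minimizer is regular and quartic, tends to $W=0$ in $H^3$ as $\gamma\to0$, and has residual*

$$|I-T|=\frac{2\sqrt2\,\pi^2\omega^2}{m}\,\gamma\,\big(1+O(\gamma^{1/2})\big).$$

**Remark 3.5.** These minimizers converge to a regular state, so the constants in the proof of [HP05, Theorem 3.3] stay bounded along them. The smallness condition used in that proof is therefore sharp up to a constant factor.

**Proof:** Put $\eta=\sqrt\gamma$, $e_1=\frac\pi2\sin\pi x$ and $e_2=\sqrt2\sin2\pi x$. For parameters $(r,\theta)$ in a bounded set, let

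$$T=m(1-\eta^2r)(1,1),\qquad\bar C=\bar C_0+\eta\theta e_2,\qquad W=\eta z+\eta^2ce_1,$$

where $c\in\mathbb R$ and $z\in Z$. With $Lz=\lambda^2z'''-s_0z'$, formulas (1.2) and (1.3) give

$$I-T=m\eta^2\big(r-c-\tfrac12\|z\|^2,\ r+c-\tfrac12\|z\|^2\big)+O(\eta^3), \tag{3.7}$$

$$C'-\bar C'=\eta(Lz-\theta e_2')+O(\eta^2).$$

By Taylor's formula, $f_\eta=\eta^{-4}q$ extends smoothly to $\eta=0$. On bounded sets $f_\eta=f_0+O(\eta)$, where

$$f_0=m^2c^2+m^2\big(r-\tfrac12\|z\|^2\big)^2+\tfrac12\|Lz-\theta e_2'\|^2.$$

For $z=\sum z_k\sqrt2\sin k\pi x$ we have $\|Lz\|^2=\sum\Lambda_kz_k^2$, with $\Lambda_k=k^2\pi^2(\lambda^2k^2\pi^2+s_0)^2$. The condition $\langle z\rangle=0$ reads $\sum_{k\text{ odd}}z_k/k=0$. By the Cauchy–Schwarz inequality it implies

$$z_1^2\le\Big(\frac{\pi^2}8-1\Big)\sum_{k\ge3}z_k^2\le\frac14\sum_{k\ge3}z_k^2.$$

Write $z=te_2+z^\perp$ with $t=z_2$. Since $\Lambda_3\ge\frac94\Lambda_2$, we obtain $\|Lz^\perp\|^2\ge\frac95\Lambda_2\|z^\perp\|^2$. For $\theta=0$ and $r=r_0:=\Lambda_2/(2m^2)=2\pi^2\omega^2/m^2$, it follows that

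$$f_0(c,z)-f_0(0,0)\ge m^2c^2+\tfrac29\|Lz^\perp\|^2+\tfrac14m^2\|z\|^4. \tag{3.8}$$

Near the origin, and for $(\eta,r,\theta)$ near $(0,r_0,0)$, the function $f_\eta$ is thus uniformly convex in $(c,z^\perp)$. Eliminating these variables gives a function $\varphi_\eta(t,r,\theta)$ which is also smooth in $\eta$. For $\eta=0$ the eliminated variables vanish, and

$$\varphi_0=m^2(r-t^2/2)^2+2\pi^2(\omega t+\theta)^2.$$

Lemma 3.1 applies at $(0,r_0,0)$. It gives parameters $(r,\theta)=(r_0,0)+O(\eta)$ and a quartic local minimizer $(c,z)=O(\eta)$. This point is the only minimizer of $f_\eta$ in a fixed neighborhood of the origin.

It remains to show that all global minimizers lie in this neighborhood. Since $q(0)\le K\eta^4$, they satisfy $|I-(m,m)|\le K\eta^2$ and $\|C'-2m\|\le K\eta$. As $\int W'=0$, identity (1.4) gives $\|W''\|\le K\eta$. Then (1.3) gives $\|W'''\|\le K\eta$, and $\int e^W=1+O(\eta^2)$ yields $\langle W\rangle=O(\eta^2)$. So $(c,z)$ is bounded. Now $f_\eta(c,z)\le f_\eta(0,0)$ and (3.8) imply $(c,z)\to0$.

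Regularity follows from Lemma 1.2, and the residual from (3.7). The target is attained by a multiple of $e_2$, since along these multiples $I_n=I_p$ takes every value in $(0,m]$. ∎

## 4 Newton's Method at a Degenerate Design

Algorithm 1 of [HP05] is the iteration $C^{k+1}=C^k-D^2\hat Q(C^k)^{-1}D\hat Q(C^k)$. Linear convergence at singular points is a classical phenomenon [DKK83, GO83]. We give a direct proof for the case at hand.

**Theorem 4.1.** *Let $C^*$ be the doping profile of a regular quartic minimizer, such as those of Theorems 3.2(b) and 3.4. There is an open set of starting points, with $C^*$ in its closure, from which the Newton iterates are well defined and converge to $C^*$, with*

$$\frac23\le\liminf_{k\to\infty}\frac{\|C^{k+1}-C^*\|_{H^1_0}}{\|C^k-C^*\|_{H^1_0}}\le\limsup_{k\to\infty}\frac{\|C^{k+1}-C^*\|_{H^1_0}}{\|C^k-C^*\|_{H^1_0}}<1.$$

**Proof:** In this proof constants may depend on $\gamma$. Use orthogonal coordinates $(t,z)$ centered at $C^*$, with $t$ along the kernel of the Hessian, and put $A=\hat Q_{zz}(0)$. The equation $\hat Q_z=0$ defines a curve $z=\zeta(t)=t^2\zeta_2+O(t^3)$.

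Let $F(t,u)=\hat Q(t,\zeta(t)+u)$. Then $F_u(t,0)=0$, and $F(t,0)=F(0,0)+\ell t^4+O(t^5)$ with $\ell>0$. Consider the open set

$$\mathcal U=\{0<|t|<t_0,\ \ |u|<(|\zeta_2|+1)t^2,\ \ (A\zeta_2,u)<\ell t^2\}.$$

On $\mathcal U$ we have

$$F_t=4\ell t^3+O(t^4),\qquad F_{tt}=12\ell t^2+O(t^3),$$

$$F_u=Au+O(t^3),\qquad F_{tu}=O(t^2),\qquad F_{uu}=A+O(t).$$

Write the Newton step for $\hat Q$ as $(\tau,\zeta'(t)\tau+v)$. By the chain rule it solves

$$\big(F_{tt}-(F_u,\zeta'')\big)\tau+F_{tu}v=-F_t,\qquad F_{ut}\tau+F_{uu}v=-F_u.$$

Eliminating $v$ gives

$$\big(12\ell t^2-2(A\zeta_2,u)+O(t^3)\big)\tau=-4\ell t^3+O(t^4). \tag{4.1}$$

For small $t_0$ the coefficient of $\tau$ lies between $9\ell t^2$ and $Kt^2$. Hence the step is well defined, and $t_+=t+\tau$ satisfies $\frac12\le t_+/t\le\vartheta$ for a fixed $\vartheta<1$. In particular $|\tau|\le|t_+|$. Moreover $v=-u+O(t^3)$, so

$$u_+=u+v+\zeta(t)+\zeta'(t)\tau-\zeta(t+\tau)=-\tau^2\zeta_2+O(t^3).$$

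Thus $\mathcal U$ is invariant for small $t_0$, and the iterates converge.

The last formula also gives $(A\zeta_2,u_+)\le K|t_+|^3$. From the second step on, the coefficient in (4.1) is therefore at least $12\ell t^2-K|t|^3$, so that $t_+/t\ge\frac23-K|t|$. Since the distance to $C^*$ is $|t|(1+o(1))$ on $\mathcal U$, the claim follows. ∎

## 5 The Cost of the Inner Iteration

We give $H^1_0$ the inner product $\int g'h'$ of the regularization term. Let $H$ be the self-adjoint operator which represents $D^2\hat Q$ at a nondegenerate minimizer. Let $N_\gamma$ be the least $N$ such that, for every $g$, $N$ CG steps for $Hh=g$, started at zero, reduce the error in the energy norm by at least one half.

**Theorem 5.1.** *Assume A.1 and fix $T\in\mathcal O\setminus\{T_*\}$. For small $\gamma$ and at every minimizer,*

$$\kappa\gamma^{-1/8}\le N_\gamma\le K\gamma^{-1/8}.$$

**Remark 5.2.** CG minimizes the energy error over the Krylov space, so the lower bound holds for every Krylov method based on $H$. It does not exclude a better preconditioner. The upper bound uses the treatment of outlying eigenvalues in [AL86], and the choice of a worst right-hand side follows [Gre79].

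We first determine the spectrum of $H$. Let $\mu_1\ge\mu_2\ge\dots$ be its max-min values, and put $k_0=\lceil\gamma^{-1/8}\rceil$.

**Proposition 5.3.** *Under the hypotheses of Theorem 5.1, $H$ has an orthonormal eigenbasis and $H\ge\kappa\gamma$. There is $\nu_1\in[\kappa,K]$ such that*

$$|\sqrt{\mu_k}-\nu_1k^{-3}|\le K\sqrt\gamma\qquad\text{for all }k\ge k_0.$$

**Proof:** We use the notation of the proof of Theorem 3.2, with $T\in\mathcal K$. For $h=DC(W)w$, the Rayleigh quotient of $H$ is $D^2q[w,w]/\|h'\|^2$.

The form $D^2q[w,w]-\gamma\|h'\|^2$ involves at most first derivatives of $w$. So $H-\gamma$ is compact, and $H$ has an orthonormal eigenbasis. From (1.3) and $\|W'\|\le K\varepsilon^{-1/2}$ we get

$$\|h'-\lambda^2w'''\|\le K\varepsilon^{-1/2}\|w'\|. \tag{5.1}$$

*Step 1: Coercivity.* By (3.3) and (3.6), $\partial_c^2\varphi_\varepsilon\ge\kappa$ at the minimizer. Write $w=\tau(1+\partial_cy_c+\partial_cz_\varepsilon)+v$ with $v\in Z$. Since $\varepsilon\|1\|_\varepsilon^2=1$, formulas (3.1), (3.2) and (5.1) give, with decreasing constants $\kappa$,

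$$D^2q[w,w]\ge\kappa\big(\tau^2+\varepsilon\|v\|_\varepsilon^2\big)\ge\kappa\varepsilon\|w\|_\varepsilon^2\ge\kappa\gamma\|h'\|^2.$$

*Step 2: Boundary layers.* Regard the tracking term as a function of $\int e^W$ and $\int e^{-W}$. Its partial derivatives are

$$g_1=(T_1-I_n)I_n^2/m,\qquad g_2=(T_2-I_p)I_p^2/m,$$

and both lie in $[\kappa,K]$. Put $\nu=2\sqrt{g_1g_2}$, $\hat c=\frac12\log(g_2/g_1)$ and $Y=W-\hat c$. Then $g_1e^W-g_2e^{-W}=\nu\sinh Y$. Define

$$G(X)=\nu\int_0^1(\cosh X-1)+\frac{\gamma\lambda^4}2\|X'''\|^2.$$

By (3.4), the equation $Dq(W)=0$ implies $|DG(Y)w|\le K\varepsilon^3\|w\|_\varepsilon$ for $w\in\mathcal V$. Also $D^2G[w,w]\ge\kappa\varepsilon\|w\|_\varepsilon^2$ everywhere. So the minimizer $X$ of $G$ on $Y+\mathcal V$ satisfies $\|X-Y\|_\varepsilon\le K\varepsilon^2$. Comparison with $y_{\hat c}$ gives $G(X)\le K\varepsilon$, hence $\|X\|_\varepsilon\le K$ and $\|X\|_\infty\le K$.

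Let $\Omega_j=(j\varepsilon,1-j\varepsilon)$, and let $J$ be the last index for which this interval has length at least $\varepsilon$. Put

$$E_j=\int_{\Omega_j}\big(X^2+\gamma X'''^2\big).$$

For $1\le j<J$, multiply $X$ by a cutoff on the scale $\varepsilon$ which equals $1$ outside $\Omega_j$ and $0$ on $\Omega_{j+1}$. Minimality of $X$, together with interpolation on the two intervals forming $\Omega_j\setminus\Omega_{j+1}$, gives $E_j\le K(E_j-E_{j+1})$. Thus $E_j\le K\varepsilon\vartheta^j$ for a fixed $\vartheta<1$. With $\varrho(x)=\min(x,1-x)$ we conclude that

$$\int_0^1\varrho^5X^2\le\varepsilon^5\sum_{j=0}^J(j+2)^5E_j\le K\gamma. \tag{5.2}$$

*Step 3: Eigenvalues.* The subspace

$$\mathcal V_*=\Big\{w\in\mathcal V:\ w'(0)=w'(1)=0,\ \int e^Ww=\int e^{-W}w=0\Big\}$$

has codimension at most four. On it, (3.4) gives

$$D^2q[w,w]=\nu\int_0^1w^2\cosh Y+\gamma\lambda^4\|w'''\|^2+O(\varepsilon^2)\big(\|w\|^2+\gamma\|w'''\|^2\big).$$

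Elements of $\mathcal V_*$ satisfy $|w|\le\varrho^{5/2}\|w'''\|$. Together with (5.2) and $0\le\cosh Y-1\le K(X^2+\varepsilon^4)$, this yields

$$(\nu-K\varepsilon^2)\|w\|^2\le D^2q[w,w]\le(\nu+K\varepsilon^2)\|w\|^2+K\gamma\|w'''\|^2\qquad\text{on }\mathcal V_*.$$

Let $k\ge k_0$, so that $\varepsilon^{-1/2}\le k$. The span of the first $k+4$ sines meets $\mathcal V_*$ in a space of dimension at least $k$. There (5.1) gives

$$\|h'\|\le\lambda^2\pi^3k^3(1+K/k)\|w\|.$$

The elements of $\mathcal V_*$ orthogonal to the first $k-5$ sines form a space of codimension at most $k-1$. There

$$\|h'\|\ge\lambda^2(1-K/k)\|w'''\|,\qquad\|w'''\|\ge\pi^3(k-4)^3\|w\|.$$

With $\nu_1=\sqrt\nu/(\lambda^2\pi^3)$, the Courant–Fischer principle yields

$$\sqrt{\mu_k}=\nu_1k^{-3}+O\big(k^{-4}+\varepsilon^2k^{-3}+\sqrt\gamma\big).$$

For $k\ge k_0$ the error is $O(\sqrt\gamma)$. ∎

**Proof of Theorem 5.1:** After $N$ steps the error is $\rho(H)h$, where $h$ is the solution and $\rho$ is optimal among the polynomials of degree at most $N$ with $\rho(0)=1$.

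*Upper bound.* Fewer than $k_0$ eigenvalues exceed $\mu_{k_0}$. For each such eigenvalue $\mu$ take a factor $1-x/\mu$, which has modulus at most one on the remaining spectrum. That spectrum lies in $[\kappa\gamma,K\gamma^{3/4}]$. A scaled Chebyshev polynomial of degree $K(\gamma^{3/4}/\gamma)^{1/2}=K\gamma^{-1/8}$, with value one at zero, is bounded by $\frac12$ on this interval. The product gives the upper bound.

*Lower bound.* Put $S=\nu_1k_0^{-3}$, which has order $\gamma^{3/8}$. For $k\ge k_0$, consecutive numbers $\nu_1k^{-3}$ differ by $O(\sqrt\gamma)$. Each $\mu_k$ lies in the closure of the set of eigenvalues. By Proposition 5.3 there is thus a finite set $\mathcal E$ of eigenvalues such that every point of $[-1,1]$ lies within $\Delta=K\gamma^{1/8}$ of some $\pm\sqrt\mu/S$ with $\mu\in\mathcal E$.

For $N\ge1$ and any admissible polynomial $\rho$, define

$$F(t)=\rho(S^2t^2)\Big(\frac{\sin3t}{3t}\Big)^{4N}.$$

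This entire function has exponential type at most $12N$ and tends to zero along the real line. Let $M\ge F(0)=1$ be its maximal modulus on $\mathbb R$.

On $[-\frac13,\frac13]$ we have $|\rho(S^2t^2)|\le M(\sin1)^{-4N}$. By Chebyshev's growth estimate, the same bound multiplied by $(6|t|)^{2N}$ holds outside this interval. Hence, for $|t|\ge1$,

$$|F(t)|\le\Big(\frac2{3\sin^21}\Big)^{2N}M<M.$$

So the maximum is attained in $[-1,1]$. Bernstein's inequality for bounded functions of exponential type [Boa54] gives $|F'|\le12NM$ on $\mathbb R$. For $N<1/(24\Delta)$ it follows that

$$\max_{\mu\in\mathcal E}|\rho(\mu)|\ge1-12N\Delta>\tfrac12.$$

The sum $\sum_{\mu\in\mathcal E}\omega_\mu\rho(\mu)^2$ is convex in $\rho$ and linear in the probability weights $\omega_\mu$. By the minimax theorem, one choice of weights makes it at least $(1-12N\Delta)^2>\frac14$ for all admissible $\rho$.

Choose $h$ with energy $\omega_\mu$ in the eigenspace of $\mu$, and put $g=Hh$. For this right-hand side, $N$ steps do not halve the error. Thus $N_\gamma\ge1/(24\Delta)\ge\kappa\gamma^{-1/8}$. ∎
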